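# The stability hierarchy of a random landscape topples one index at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grela and Khoruzhenko studied the mean numbers of stationary points of given instability index in an isotropic Gaussian landscape with a parabolic confinement of relative strength $m$. In the limit of large dimension $N$ they found that these numbers decrease with the index for $m>1$, and that this hierarchy topples at $m=1$. We ask how it topples when $N$ is fixed. We prove that for every $N$ the hierarchy is strict on the whole range $m\ge1$, and that index $k+1$ overtakes index $k$ at a single threshold $m_k$, with $1>m_0>m_1>\cdots$. Only the thresholds with $k<(N-1)/2$ are positive. The most populous index stays within a bounded distance of its large-$N$ prediction, uniformly in $N$ and $m$. For fixed $k$, the distance $1-m_k$ is of order $N^{-2/3}$. We obtain finite-$N$ orderings also at fixed energy ($N\ge2$) and in the spherical $p$-spin model. All these statements are annealed. They rest on a random matrix theorem: for every $\beta>0$, the densities of the ordered eigenvalues of the Gaussian $\beta$-ensemble form a strictly totally positive kernel.

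## 1. Introduction

Random functions of many variables are used as models for the energy of a glass and for the loss of a learning machine. A first description of such a function is a census of its stationary points, sorted by their number of unstable directions. For isotropic Gaussian fields, the Kac–Rice formula expresses the mean of this census through the Gaussian Orthogonal Ensemble (GOE) [1–4].

Grela and Khoruzhenko [5] compared the entries of the census with one another, following an approach of [6]. On the simple side of the glass-like transition they observed a *stability hierarchy*: minima outnumber saddles of index one, these outnumber saddles of index two, and so on. In a window of width $N^{-1/2}$ the hierarchy *topples*, and the most populous index becomes of order $N^{1/4}$. They illustrate the hierarchy by numerical evaluation of Tracy–Widom integrals, and derive the toppling from Gaussian approximations to individual eigenvalues.

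The hierarchy is a chain of inequalities between neighbouring indices, so it makes sense in any dimension. A scaling limit cannot decide these inequalities near the transition, where the ratio of neighbouring populations tends to one. This raises several questions. Which inequality fails first, and where? Can a broken inequality be restored as the confinement weakens further? Can the census have two peaks?

We answer these questions for every $N$. Exact finite-$N$ expressions for the populations are available [3, 5, 7, 8], as are algorithms for the underlying GOE densities [9]. To our knowledge they have not yielded inequalities of this kind in general dimension.

Two lines of work in random matrix theory are closest to ours. The first is the linear differential system for marginal eigenvalue distributions developed by Davis, Forrester and Rains [10, 11]. There it serves for computation, and the determinant of the full matrix of solutions is known not to vanish. We determine the sign of *every* minor of the kernel formed by the eigenvalue densities. To do so we combine the system with the sign-change method of Schwarz and Smillie [12, 13].

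The second is the recent description of individual eigenvalues of $\beta$-ensembles by independent random variables [14]. We use a representation of that type only to locate the thresholds, and claim no novelty for it.

## 2. Main results

We consider the landscape
$$
E(\mathbf x)=\frac{\mu}{2}|\mathbf x|^2+V(\mathbf x),\qquad 
\langle V(\mathbf x)V(\mathbf x')\rangle=Nf\!\left(\frac{|\mathbf x-\mathbf x'|^2}{2N}\right),\qquad \mathbf x\in\mathbb R^N. \tag{1}
$$
Here $\mu>0$, and $V$ is a smooth centred Gaussian field with $f'(0)<0<f''(0)$. Put $m=\mu/\sqrt{f''(0)}$. As $N\to\infty$, the glass-like transition takes place at $m=1$ [1].

### 2.1. Populations of stationary points in finite dimension

Let $\mathcal N_k$ be the number of stationary points whose Hessian has exactly $k$ negative eigenvalues. For a real vector $c$, let $S(c)$ be its number of sign changes after zero entries are deleted.

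**Theorem 1.** *For every $N\ge1$, model (1) has the following properties.*

*(a) Each mean population $\langle\mathcal N_k\rangle$, and each ratio $\langle\mathcal N_{k+1}\rangle/\langle\mathcal N_k\rangle$, is strictly decreasing in $m>0$.*

*(b) There are numbers*
$$
1>m_0>m_1>\dots>m_{N-1},\qquad m_{N-1-k}=-m_k,
$$
*depending only on $N$, such that $\langle\mathcal N_k\rangle-\langle\mathcal N_{k+1}\rangle$ has the sign of $m-m_k$. In particular,*
$$
\langle\mathcal N_0\rangle>\langle\mathcal N_1\rangle>\dots>\langle\mathcal N_N\rangle\qquad\text{for all } m\ge1 .
$$

*(c) For every nonzero $c\in\mathbb R^{N+1}$, the function $\sum_kc_k\langle\mathcal N_k\rangle$ has at most $S(c)$ zeros in $m>0$, counted with multiplicity.*

By (b), the annealed distribution $p_k=\langle\mathcal N_k\rangle/\sum_j\langle\mathcal N_j\rangle$ always has a single peak. As $m$ decreases, the peak moves through the indices $0,1,\dots,\lfloor N/2\rfloor$, never skipping one and never returning.

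Part (c) is Descartes' rule of signs, with the populations in place of monomials. It implies, for example, that $p_k$ takes any given value at most twice as $m$ varies.

### 2.2. Where the hierarchy topples

Let $k_*(m)$ be any index that maximises $\langle\mathcal N_k\rangle$, and put
$$
\kappa(m)=\frac2\pi\int_m^\infty\sqrt{(1-t^2)_+}\,dt .
$$
Let $\chi_0>\chi_1>\cdots$ be the soft-edge limits of the largest GOE eigenvalues. Thus $\chi_0$ has the Tracy–Widom law.

**Theorem 2.** *(a) There is an absolute constant $C$ such that, for all $N\ge1$ and $m>0$,*
$$
|k_*(m)-N\kappa(m)|\le C .
$$

*(b) For fixed $k$ and $N\to\infty$,*
$$
m_k=1-\frac{\tau_k+o(1)}{N^{2/3}},\qquad 
\tau_k=\frac{\mathbb E\chi_{k+1}^2-\mathbb E\chi_k^2}{4(\mathbb E\chi_k-\mathbb E\chi_{k+1})}.
$$
*Moreover, $-\frac12\mathbb E\chi_k\le\tau_k\le-\frac12\mathbb E\chi_{k+1}$.*

Part (a) contains both predictions of [5] for the peak:

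- $k_*\sim N\kappa(m)$ for fixed $m<1$;
- $k_*\sim\frac{4\sqrt2}{3\pi}(-\delta)^{3/2}N^{1/4}$ for $m=1+\delta N^{-1/2}$ with $\delta<0$.

It replaces their errors $o(N)$ and $o(N^{1/4})$ by $O(1)$. This order is the best possible, since $k_*$ is an integer.

Part (b) shows that the first steps of the toppling occur on the scale $N^{-2/3}$. This is finer than both microscopic scales of [5], $N^{-1/3}$ and $N^{-1/2}$. Every $\tau_k$ is positive, because $\mathbb E\chi_0<0$. The means of $\chi_0,\chi_1$ are approximately $-1.2065,-3.2624$, and their variances are approximately $1.6078,1.0354$ [15]. Minima therefore lose first place at
$$
m_0\approx1-1.05\,N^{-2/3}.
$$

### 2.3. The same mechanism in two other models

Two further models are treated in [5]. In the *fixed energy model*, $\langle n_k\rangle$ is the mean density in energy of the stationary points of (1) with index $k$, taken at energy $N\sqrt{f(0)}\,\epsilon_0$. We assume the non-degeneracy condition
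$$
q=\sqrt{f(0)f''(0)}\,/\,|f'(0)|>1 .
$$

In the *spherical $p$-spin model* on an $N$-dimensional sphere, the couplings have strength $J$ and the Gaussian external field has variance $\sigma^2$. The mean populations $\langle\mathcal N_k\rangle_\circ$ depend on these parameters through
$$
B=\frac{J^2(p-2)-\sigma^2}{J^2p+\sigma^2}\in\Big(-1,\frac{p-2}p\Big].
$$

**Theorem 3.** *(a) Let $N\ge2$, $q>1$ and $m>0$. For every $\epsilon_0$, the sequence $\langle n_k\rangle$ increases strictly up to its maximum and decreases strictly after it. The maximum is attained at one index or at two adjacent ones. Each ratio $\langle n_{k+1}\rangle/\langle n_k\rangle$ is strictly increasing in $\epsilon_0$.*

*(b) For $0\le k<(N-1)/2$, the ratio $\langle\mathcal N_{k+1}\rangle_\circ/\langle\mathcal N_k\rangle_\circ$ is strictly increasing in $B$ and equals one at $B=0$.*

The spherical populations are symmetric under $k\mapsto N-k$. They therefore decrease strictly towards the middle index for $B<0$, and increase strictly towards it for $B>0$. On the sphere all the inequalities of the hierarchy reverse at once, whereas in model (1) they reverse in succession.

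## 3. Methods

For $\beta>0$, let $\lambda_0>\lambda_1>\dots>\lambda_N$ have joint density proportional to
$$
\prod_i e^{-\lambda_i^2/2}\prod_{i<j}(\lambda_i-\lambda_j)^\beta .
$$
Let $\rho_k$ be the density of $\lambda_k$. The case $\beta=1$ is the GOE of size $N+1$.

For $\beta=1$, completing the square in the exact Kac–Rice formula of [5, section 3] gives
$$
\langle\mathcal N_k\rangle=C_N\,\frac{u_k(y)}{y^Ne^{-y^2/4}},\qquad 
u_k(y)=\mathbb E\,e^{-(\lambda_k-y)^2/2},\qquad y=\sqrt{2N}\,m, \tag{2}
$$
where $C_N>0$ depends only on $N$. The other two models differ only in the function of $\lambda_k$ that is averaged. Our main tool concerns the densities themselves.

**Theorem 4.** *Let $\beta>0$ and $N\ge1$. For all indices $0\le k_0<\dots<k_r\le N$ and all real $x_0>\dots>x_r$,*
$$
\det\big[\rho_{k_i}(x_j)\big]_{i,j=0}^r>0. \tag{3}
$$

For independent particles ($\beta=0$), the $\rho_k$ reduce to Bernstein polynomials after a change of variable, and (3) is classical. Theorem 4 says that this property survives logarithmic repulsion of any strength.

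In the proof, $\rho_k$ is, up to a positive factor, the first component of a vector that solves a tridiagonal differential system. The off-diagonal coefficients are positive. The number of sign changes of any solution therefore cannot increase, and it drops at every zero of the first component. The vector attached to $\rho_k$ turns out to have exactly $k$ sign changes at both ends of the real line. This bounds the number of zeros of any combination of consecutive densities.

The bound $m_0<1$ needs one more observation. The denominator in (2) is a multiple of $\sum_k(-1)^ku_k$, which reflects the Euler characteristic of $\mathbb R^N$. It has a zero of order $N$ at the origin, and this uses up all the zeros that Theorem 4 permits. As a result every population is monotone. The denominator is maximal exactly at $m=1$, and a correlation inequality then places the first threshold below that point.

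Theorem 4 is proved in Appendix A, Theorems 1 and 2 in Appendix B, and Theorem 3 in Appendix C.

## 4. Conclusions

The annealed stability hierarchy of model (1) is an exact finite-dimensional property. It holds for $m\ge1$ in every dimension. By Theorem 2(b), no smaller constant works for all $N$. The critical value $m=1$, originally defined through exponential growth rates, is thus also the supremum over $N$ of the first toppling thresholds.

Our results concern means and make no claim about a typical sample. They also rely on isotropy and on the gradient structure, through (2). We do not know whether the index distribution keeps a single peak in an anisotropic well, or for the non-gradient flows of [6].

## Appendix A. Ordered eigenvalues of the Gaussian $\beta$-ensemble

### A.1. The differential system

Fix $\lambda_k=x$ and write the other eigenvalues as $x-t_1,\dots,x-t_N$. Then $t$ ranges over
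$$
D_k=\{t_1<\dots<t_k<0<t_{k+1}<\dots<t_N\}.
$$
Let $e_j$ be the elementary symmetric polynomials in $t$, and define
$$
\Omega_x(t)=e^{xe_1(t)}\prod_i|t_i|^\beta e^{-t_i^2/2}\prod_{i<l}|t_i-t_l|^\beta,\qquad 
J_{j,k}(x)=\int_{D_k}e_j\,\Omega_x\,dt .
$$
With a constant $K>0$ that does not depend on $k$,
$$
\rho_k(x)=K e^{-(N+1)x^2/2}J_{0,k}(x). \tag{4}
$$
The next lemma is the Gaussian version of the system in [10, 11].

**Lemma 1.** *For each $k$, the vector $v=(J_{j,k})_{j=0}^N$ solves*
$$
v_j'=\gamma_jv_{j-1}+jx\,v_j+(j+1)v_{j+1},\qquad v_{-1}=v_{N+1}=0, \tag{5}
$$
*where $\gamma_j=(N-j+1)\big(1+\beta+\tfrac\beta2(N-j)\big)>0$.*

*Proof.* Differentiation in $x$ multiplies the integrand by $e_1$, which settles the case $j=0$. For $j\ge1$, put $Y_i=t_i\,\partial_ie_j$. Counting monomials gives
$$
\sum_iY_i=je_j,\qquad \sum_it_iY_i=e_1e_j-(j+1)e_{j+1},
$$
$$
\sum_i\partial_iY_i=\sum_i\frac{Y_i}{t_i}=(N-j+1)e_{j-1},\qquad 
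\sum_{i<l}\frac{Y_i-Y_l}{t_i-t_l}=\binom{N-j+1}2e_{j-1}.
$$
Hence
$$
\sum_i\partial_i(Y_i\Omega_x)=\big[\gamma_je_{j-1}+jx\,e_j+(j+1)e_{j+1}-e_1e_j\big]\Omega_x .
$$
Since $\beta>0$, each $Y_i\Omega_x$ vanishes on $\partial D_k$ and has an integrable gradient. The left side therefore integrates to zero. ∎

**Lemma 2.** *As $x\to+\infty$,*
$$
J_{j,k}(x)\sim(-1)^{(j-N+k)_+}\,C_{j,k}\,x^{\alpha_{j,k}}\,e^{(N-k)x^2/2},
$$
*with $C_{j,k}>0$ and $\alpha_{j,k}\in\mathbb R$. Moreover, $J_{j,k}(-x)=(-1)^jJ_{j,N-k}(x)$.*

*Proof.* Put $\ell=N-k$. Substitute $t_i=-s_i/x$ for $i\le k$, and $t_i=x+s_i$ for $i>k$. After division by $e^{\ell x^2/2}$ and a power of $x$, the function $\Omega_x$ converges to
$$
\prod_{i\le k}s_i^\beta e^{-s_i}\prod_{i>k}e^{-s_i^2/2}\prod_{i<l\le k}|s_i-s_l|^\beta\prod_{k<i<l}|s_i-s_l|^\beta .
$$
For $j\le\ell$ we have $x^{-j}e_j(t)\to\binom\ell j$. For $j>\ell$ we have
$$
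x^{j-2\ell}e_j(t)\to(-1)^{j-\ell}e_{j-\ell}(s_1,\dots,s_k).
$$
For $x\ge1$, the normalised integrands are bounded by a fixed polynomial in $|s|$ times $\prod_{i\le k}e^{-s_i}\prod_{i>k}e^{-s_i^2/2}$. Dominated convergence gives the first claim. The second follows by replacing $t$ with $-t$ and reversing the order of the coordinates. ∎

### A.2. Counting zeros

The following lemma is due in substance to Schwarz and Smillie [12, 13]. We include a proof.

**Lemma 3.** *Let $v$ be a nonzero solution of (5). Then $S(v(x))$ is nonincreasing in $x$, and it drops by at least $r$ across a zero of $v_0$ of order $r$.*

*Proof.* Fix $x$. By uniqueness of solutions, $v(x)\ne0$. Let $d(j)$ be the distance from $j$ to the set $\{i:v_i(x)\neq0\}$. Repeated integration of (5) gives
$$
v_j(x+h)=\theta_jh^{d(j)}+O(h^{d(j)+1}).
$$
If $d(j)=0$, then $\theta_j=v_j(x)$. Otherwise $\theta_j$ is a combination, with positive coefficients, of those $\theta_{j\pm1}$ for which $d(j\pm1)=d(j)-1$.

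It follows that $\theta_j$ has the sign of the nearest nonzero entry of $v(x)$. The only exception is an index exactly midway between two entries of opposite signs. For small $h>0$ the two neighbours of such an index have opposite signs, so its own value does not affect $S$. Thus $S(v(x+h))=S(v(x))$ for small $h>0$.

Now put $r=d(0)$, which is the order of vanishing of $v_0$ at $x$. For small $h<0$, the entries $0,\dots,r$ alternate in sign, and the nonzero entries of $v(x)$ keep their signs. Hence $S(v(x+h))\ge S(v(x))+r$.

These two local statements hold at every $x$, and together they imply the lemma. ∎

### A.3. Proof of Theorem 4

Take $a\le b$ and coefficients $c_a,\dots,c_b$ with $c_ac_b\ne0$. Put $v_j=\sum_{k=a}^bc_kJ_{j,k}$.

By Lemma 2, the term $k=a$ dominates every component as $x\to+\infty$. Hence $S(v(x))=a$ for large $x$. As $x\to-\infty$, the term $k=b$ dominates every component. The reflection formula then gives $S(v(x))=N-(N-b)=b$.

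By Lemma 3, $v_0$ has at most $b-a$ zeros. In view of (4), any nontrivial combination of $r+1$ consecutive densities has at most $r$ real zeros.

Consequently $\det[\rho_{a+i}(x_j)]_{i,j=0}^r$ never vanishes on the connected set $x_0>\dots>x_r$. To find its sign, divide the first column by $\rho_a(x_0)$ and let $x_0\to+\infty$. By Lemma 2, that column tends to $(1,0,\dots,0)^T$. Induction on $r$ shows that the determinant is positive.

Fekete's criterion [16, chapter 2] states that all minors of a matrix are positive if those with consecutive rows and consecutive columns are. Applied to the matrix $[\rho_k(x_j)]$, it gives (3). ∎

### A.4. Two comparison lemmas

Property (3) is preserved if all the $\rho_k$ are multiplied by one positive function and then renormalised.

**Lemma 4.** *Let $\varrho_0,\dots,\varrho_N$ be probability densities satisfying (3). Let $h$ be bounded, continuous and nonconstant, and suppose that every set $\{h>c\}$ is an interval. Then the numbers $b_k=\int h\varrho_k$ satisfy*
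$$
b_j>\min(b_i,b_l)\qquad\text{for } i<j<l .
$$

*Proof.* Subtract a constant from $h$ so that $b_j=0$. Then $h$ takes both signs. Let $I_1=\{h>0\}$, and let $I_0$ and $I_2$ be the parts of $\mathbb R$ to its right and to its left. Put $T_{ks}=\int_{I_s}|h|\varrho_k$, so that
$$
b_k=-T_{k0}+T_{k1}-T_{k2}.
$$
Integrating (3) shows that every minor formed from nonzero columns of $T$ is positive.

If one outer column vanishes, then $b_k/T_{k1}$ is strictly monotone in $k$. One of $b_i,b_l$ is then negative.

Otherwise, invert the $3\times3$ submatrix with rows $i,j,l$. The first row of the inverse has signs $(+,-,+)$. Hence $-1=\alpha b_i+\alpha'b_l$ with $\alpha,\alpha'>0$, and again one of $b_i,b_l$ is negative. ∎

**Lemma 5.** *For $0\le k<N$, put $w_k(x)=\mathbb P(\lambda_{k+1}<x<\lambda_k)$. Then $w_k/\rho_k$ is strictly decreasing and $w_k/\rho_{k+1}$ is strictly increasing.*

*Proof.* Let $\mathbb E_x$ denote expectation for the probability density proportional to $\Omega_x$ on $D_k$. Writing $\lambda_k=x+s$ in the integral for $w_k$ gives
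$$
\frac{w_k(x)}{\rho_k(x)}=\int_0^\infty e^{-sx-s^2/2}\,\mathbb E_x\Phi_s\,ds,\qquad 
\Phi_s(t)=\prod_i\Big(1+\frac s{t_i}\Big)_+^\beta .
$$
On $D_k$, the function $\Phi_s$ is nonincreasing in each coordinate.

The set $D_k$ is closed under coordinatewise maxima and minima. On it $\Omega_x$ is log-supermodular, because its pair factors are log-concave functions of differences. For such densities the FKG inequality [17] states that increasing functions are nonnegatively correlated. Therefore
$$
\partial_x\mathbb E_x\Phi_s=\operatorname{Cov}_x(\Phi_s,e_1)\le0 .
$$
Since $e^{-sx}$ is strictly decreasing in $x$, the first claim follows. The second follows from the symmetries $w_k(x)=w_{N-1-k}(-x)$ and $\rho_{k+1}(x)=\rho_{N-1-k}(-x)$. ∎

## Appendix B. Random energy landscape model

From now on $\beta=1$. We regard the functions $u_k$ of (2) as defined on all of $\mathbb R$.

### B.1. Proof of Theorem 1

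**Step 1: the rule of signs.** A totally positive matrix does not increase the number of sign changes of a vector [16, chapter 3]. By Theorem 4, for $c\ne0$ the function $\sum_kc_k\rho_k$ is not identically zero and changes sign at most $S(c)$ times. Now
$$
e^{y^2/2}\sum_kc_ku_k(y)=\int e^{xy}\,e^{-x^2/2}\sum_kc_k\rho_k(x)\,dx .
$$
By Laguerre's rule, such a transform has no more real zeros, counted with multiplicity, than its integrand has sign changes. Indeed, if the sign changes at $x_*$, then multiplying by $e^{-x_*y}$ and differentiating in $y$ removes that sign change. Rolle's theorem completes the induction. Thus
$$
\sum_kc_ku_k\ \text{ has at most } S(c) \text{ real zeros, counted with multiplicity.} \tag{6}
$$
This proves (c).

**Step 2: the thresholds.** By (6), the ratio $u_{k+1}/u_k$ takes each value at most once, so it is strictly monotone. Also
$$
\int(u_k-u_{k+1})\,dy=0,\qquad \int y\,(u_k-u_{k+1})\,dy=\sqrt{2\pi}\,\mathbb E(\lambda_k-\lambda_{k+1})>0 .
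$$
Hence the ratio is decreasing, and $u_k-u_{k+1}$ has the sign of $y-y_k$ for a unique $y_k$. Put $m_k=y_k/\sqrt{2N}$. The symmetry $u_k(-y)=u_{N-k}(y)$ gives $m_{N-1-k}=-m_k$.

If $y_k\le y_{k+1}$, then $u_k=u_{k+1}\le u_{k+2}$ at $y=y_k$. This contradicts Lemma 4 with $h(x)=e^{-(x-y)^2/2}$. The thresholds are therefore strictly decreasing.

**Step 3: monotonicity of each population.** On $D_k$ we have $(-1)^k\prod_i|t_i|=\prod_it_i$. So $\sum_k(-1)^k\rho_k(x)$ is a positive multiple of
$$
e^{-x^2/2}\,\mathbb E\det(x-G)=2^{-N}e^{-x^2/2}H_N(x),
$$
where $G$ is a GOE matrix of size $N$ and $H_N$ is the Hermite polynomial. Since $\int e^{-(x-y/2)^2}H_N(x)\,dx=\sqrt\pi\,y^N$, we obtain
$$
A(y):=\sum_k(-1)^ku_k(y)=C_N'\,y^Ne^{-y^2/4},\qquad C_N'>0. \tag{7}
$$
By (2), it suffices to prove that $(A/u_k)'>0$ for $y>0$.

List the functions in the order $u_k,u_{k+1},\dots,u_N,u_{k-1},\dots,u_0$, and call them $g_0,\dots,g_N$. Every initial segment $g_0,\dots,g_j$ has a nowhere vanishing Wronskian. Otherwise some nontrivial combination of these $j+1$ functions would have a zero of order $j+1$, contrary to (6).

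Put $h_j=(g_j/g_0)'$. The identity
$$
\operatorname{Wr}(g_0,\dots,g_j)=g_0^{\,j+1}\operatorname{Wr}(h_1,\dots,h_j)
$$
shows that the initial Wronskians of $h_1,\dots,h_N$ do not vanish either. By Pólya's criterion [18, chapter XI], every nontrivial combination of $h_1,\dots,h_N$ then has at most $N-1$ real zeros, counted with multiplicity.

The function $(A/u_k)'$ is such a combination. By (7), it vanishes to order $N-1$ at the origin, so it has no other zero. Since $A/u_k$ vanishes at $0$ and is positive for $y>0$, its derivative is positive for $y>0$. Together with Step 2, this proves (a).

**Step 4: the bound $m_0<1$.** Put $\phi(t)=te^{-t^2/2}$. Then
$$
u_k'(y)=\int\phi(x-y)\rho_k(x)\,dx,\qquad u_{k+1}(y)-u_k(y)=\int\phi(x-y)w_k(x)\,dx .
$$
The factor $\phi(x-y)$ has the sign of $x-y$. Lemma 5 therefore gives
$$
\frac{w_k(y)}{\rho_{k+1}(y)}\,u_{k+1}'(y)<u_{k+1}(y)-u_k(y)<\frac{w_k(y)}{\rho_k(y)}\,u_k'(y).
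$$
In particular,
$$
u_k'(y)\le0\ \Longrightarrow\ y>y_k,\qquad\quad u_{k+1}'(y)\ge0\ \Longrightarrow\ y<y_k. \tag{8}
$$
By (7), $A'(\sqrt{2N})=0$. Step 3 then gives $u_0'(\sqrt{2N})<0$, and (8) gives $y_0<\sqrt{2N}$. This completes (b). ∎

### B.2. Estimates for the GOE

Define
$$
\nu(x)=\#\{j:\lambda_j>x\},\qquad M(x)=\mathbb E\nu(x),\qquad W(x)=\frac1\pi\int_x^\infty\sqrt{(2N-t^2)_+}\,dt .
$$
Then $W(\sqrt{2N}m)=N\kappa(m)$. We use the following known facts, with constants independent of $N$.

- **(R1)** $\sup_x|M(x)-W(x)|\le C$ [19].
- **(R2)** $\mathbb P\big(\sup_x|\nu(x)-W(x)|>N^{1/10}\big)\le CN^{-3}$. This is a weak form of eigenvalue rigidity [20].
- **(R3)** $\mathbb P(\lambda_0>\sqrt{2N}+tN^{-1/6})\le Ce^{-ct^{3/2}}$ for $t\ge0$. See [21] for $t\le N^{2/3}$. Gaussian concentration covers larger $t$.
- **(R4)** For fixed $k$, the variable $\sqrt2N^{1/6}(\lambda_k-\sqrt{2N})$ converges in law to $\chi_k$ [22].
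- **(R5)** There are independent variables $X_0,\dots,X_N$ with continuous laws such that, for each $x$, the count $\nu(x)$ has the law of $\#\{j:X_j>x\}$.

Representations such as (R5) are treated for all $\beta$ in [14]. For completeness, here is a derivation for $\beta=1$.

Restrict the eigenvalues to a finite grid $\{x_i\}$. The probability of an occupied set $I$ is then proportional to a maximal minor of the matrix $(x_i^je^{-x_i^2/2})$, and these minors all have one sign. By Purbhoo's theorem [23, theorem 1.1], the homogeneous polynomial $F(z)=\mathbb E\prod_{i\in I}z_i$ has no zero with all $\operatorname{Im}z_i>0$. By Gårding's theory [24], for real $v$ the ordered roots of $s\mapsto F(s\mathbf 1-v)$ are real and nondecreasing in each $v_i$.

Take $v_i=\mathbf 1\{x_i>x\}$ and let the grid fill the line. In the limit,
$$
\mathbb E\big[(s-1)^{\nu(x)}s^{N+1-\nu(x)}\big]=\prod_{j=0}^N\big(s-\pi_j(x)\big),
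$$
where each $\pi_j$ is continuous and nonincreasing from $1$ to $0$. Setting $\mathbb P(X_j>x)=\pi_j(x)$ gives (R5).

**Lemma 6.** *We have $k\le\mathbb EM(\lambda_k)\le k+1$. For every $r\ge1$, we also have $\|M(\lambda_k)-k\|_r\le C_r\sqrt{k+1}$.*

*Proof.* By (R5), $\lambda_k$ has the law of $X_{(k)}$, the $(k+1)$-st largest of the $X_j$. Let $X^j_{(k)}$ be the same order statistic with $X_j$ omitted, where $X^j_{(-1)}=+\infty$ and $X^j_{(N)}=-\infty$. Then $X^j_{(k)}\le X_{(k)}\le X^j_{(k-1)}$. By independence,
$$
\mathbb P\big(X_j>X^j_{(k-1)}\big)\le\mathbb E\,\pi_j(X_{(k)})\le\mathbb P\big(X_j>X^j_{(k)}\big).
$$
The outer terms are the probabilities that $X_j$ is among the $k$ largest and among the $k+1$ largest variables. Summing over $j$ proves the first claim.

Bernstein's inequality for sums of independent indicators, applied to $\nu(x)$ at the points where $M(x)=k+1\pm s$, gives
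$$
\mathbb P\big(|M(\lambda_k)-k-1|>s\big)\le2e^{-cs^2/(k+1+s)} .
$$
This implies the second claim. ∎

### B.3. Proof of Theorem 2

Take $y\ge0$ with $L:=W(y)\ge1$, so that $L\le N/2$. Put $a=-W'(y)$. With $d=\sqrt{2N}-y$, we have $a^2\asymp\sqrt N\,d$ and $L\asymp ad$. Hence
$$
a^3\asymp\sqrt N\,L. \tag{9}
$$
Let $|k-L|\le L^{1/10}$ and put $Z=a(\lambda_k-y)$. All constants in the next three steps are uniform in $N$, $y$ and $k$.

**Step 1: moments of $Z$.** The semicircle density is concave on its support. Therefore, for all real $x$,
$$
a|x-y|\le2|W(x)-L|+a\big(|x|-\sqrt{2N}\big)_+ . \tag{10}
$$
Put $x=\lambda_k$. By Lemma 6 and (R1), the first term on the right has $r$-norm at most $C_r\sqrt L$. By (R3), reflection symmetry and (9), the second has $r$-norm at most $C_raN^{-1/6}\le C_r'L^{1/3}$. Thus
$$
\|Z\|_r\le C_r\sqrt L. \tag{11}
$$

**Step 2: the bound $\mathbb E|Z|^3\le Ca^2$.** If $L\le N^{2/5}$, or if $N$ is bounded, this follows from (9) and (11).

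Otherwise, outside the exceptional event of (R2) we have $|W(\lambda_k)-L|\le2N^{1/10}$. This forces $0<W(\lambda_k)<N$, so (10) gives
$$
|Z|^3\le64N^{3/10}\le Ca^2 .
$$
By (11) and the Cauchy–Schwarz inequality, the exceptional event contributes $O(1)$.

**Step 3: the slope of $u_k$.** The explicit form of $W'$ gives $|W'(x)+a|\le C\sqrt N\,|x-y|/a$ for all $x$. Integrating and using (9), we get
$$
|W(\lambda_k)-L+Z|\le CZ^2/L .
$$
Take expectations. By (11), (R1) and Lemma 6, $\mathbb EZ=L-k+O(1)$. Step 2 now gives
$$
a\,u_k'(y)=\mathbb E\big[Ze^{-Z^2/(2a^2)}\big]=L-k+O(1). \tag{12}
$$

**Proof of (a).** Choose a constant $K_0\ge1$ exceeding the error bound in (12), and put $L_0=(K_0+1)^{10}$.

Suppose that $L\ge L_0$. By (12), $u_k'(y)<0$ for $k=\lceil L+K_0\rceil$, and $u_k'(y)>0$ for $k=\lfloor L-K_0\rfloor$. By (8) and the ordering of the thresholds, $k_*$ lies between these two indices.

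Suppose instead that $W(y)<L_0$ and $N\ge2L_0$. Since $k_*$ is nonincreasing in $y$, comparison with the point where $W=L_0$ gives $k_*\le L_0+K_0+1$. Finally, for $N<2L_0$ the claim is trivial.

**Proof of (b).** Fix $k$ and put $\varepsilon=2^{-1/2}N^{-1/6}$. Estimate (11) with $L=k+1$ shows that all moments of $(\lambda_k-\sqrt{2N})/\varepsilon$ are bounded in $N$. By (R4), they converge to the moments of $\chi_k$.

Let $y=\sqrt{2N}+\varepsilon\eta$ with $\eta$ fixed, that is, $m=1+\eta/(2N^{2/3})$. Taylor expansion gives
$$
\frac{2(u_k-u_{k+1})(y)}{\varepsilon^{2}}\ \longrightarrow\ \mathbb E(\chi_{k+1}-\eta)^2-\mathbb E(\chi_k-\eta)^2=2(\mathbb E\chi_k-\mathbb E\chi_{k+1})(\eta+2\tau_k).
$$
The left side has the sign of $m-m_k$, so $N^{2/3}(1-m_k)\to\tau_k$.

Similarly, $u_k'(y)/\varepsilon\to\mathbb E\chi_k-\eta$. By (8), this yields $\mathbb E\chi_{k+1}\le-2\tau_k\le\mathbb E\chi_k$. ∎

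## Appendix C. Fixed energy and spherical models

### C.1. Proof of Theorem 3(a)

Substitute $r=mR^2/2$ in the exact formula of [5, appendix B]. Up to a positive factor independent of $k$, it becomes $\langle n_k\rangle\propto\mathbb E\,h_{\epsilon_0}(\lambda_k)$, where
$$
h_{\epsilon_0}(x)=e^{-(x-y)^2/2}\,\psi\big(\sqrt{2/N}\,x-m+q\epsilon_0\big),
$$
$$
\psi(z)=\int_0^\infty r^{N/2-1}e^{-Nmr}\exp\Big(-\frac{N(z-r)^2}{2(q^2-1)}\Big)dr .
$$
For $N\ge2$, the function $\psi$ is a convolution of log-concave functions, so it is log-concave. It is also analytic and integrable, so $\log\psi$ is affine on no interval. Thus $\log\psi$ is strictly concave.

In particular, $h_{\epsilon_0}$ is log-concave. Lemma 4 then gives the stated shape of the sequence $\langle n_k\rangle$.

Now let $\epsilon_1>\epsilon_0$. The ratio $h_{\epsilon_1}/h_{\epsilon_0}$ is strictly decreasing, by the strict concavity of $\log\psi$. The ratio $\rho_{k+1}/\rho_k$ is strictly decreasing by (3). These two ratios therefore have positive covariance under the probability density proportional to $h_{\epsilon_0}\rho_k$. That is,
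$$
\frac{\int h_{\epsilon_1}\rho_{k+1}}{\int h_{\epsilon_1}\rho_k}>\frac{\int h_{\epsilon_0}\rho_{k+1}}{\int h_{\epsilon_0}\rho_k}.\qquad ∎
$$

### C.2. Proof of Theorem 3(b)

By [5, appendix C], $\langle\mathcal N_k\rangle_\circ$ equals $U_k(B)=\mathbb E\,e^{-B\lambda_k^2/2}$ times a positive factor independent of $k$. The expectation is finite for $B>-1$. It satisfies $U_k=U_{N-k}$ and $U_k(0)=1$.

For $B'>B$, apply Lemma 4 with
$$
\varrho_k(x)=\frac{e^{-Bx^2/2}\rho_k(x)}{U_k(B)},\qquad h(x)=e^{-(B'-B)x^2/2}.
$$
Then $b_k=U_k(B')/U_k(B)=b_{N-k}$. If $k<(N-1)/2$, we may take the indices $k<k+1<N-k$ and conclude that $b_{k+1}>b_k$. This says that $U_{k+1}/U_k$ is larger at $B'$ than at $B$. ∎

## References

[1] Y. V. Fyodorov, *Phys. Rev. Lett.* **92** (2004) 240601.

[2] Y. V. Fyodorov and C. Nadal, *Phys. Rev. Lett.* **109** (2012) 167203.

[3] A. Auffinger, G. Ben Arous and J. Černý, Random matrices and complexity of spin glasses, *Comm. Pure Appl. Math.* **66** (2013) 165.

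[4] Y. V. Fyodorov, High-dimensional random fields and random matrix theory, arXiv:1307.2379.

[5] J. Grela and B. A. Khoruzhenko, Glass-like transition described by toppling of stability hierarchy, arXiv:2106.01245.

[6] G. Ben Arous, Y. V. Fyodorov and B. A. Khoruzhenko, Counting equilibria of large complex systems by instability index, arXiv:2008.00690.

[7] D. Cheng and A. Schwartzman, Expected number and height distribution of critical points of smooth isotropic Gaussian random fields, *Bernoulli* **24** (2018) 3422.

[8] S. Kuriki, T. Matsubara and S. Iso, Expected number density of critical points of smooth Gaussian random fields in arbitrary dimensions, arXiv:2607.23903.

[9] P. J. Forrester, S. Kumar and B.-J. Shen, Computing marginal eigenvalue distributions for the Gaussian and Laguerre orthogonal ensembles, arXiv:2411.15635.

[10] A. W. Davis, On the marginal distributions of the latent roots of the multivariate beta matrix, *Ann. Math. Statist.* **43** (1972) 1664.

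[11] P. J. Forrester and E. M. Rains, A Fuchsian matrix differential equation for Selberg correlation integrals, arXiv:1011.1654.

[12] B. Schwarz, Totally positive differential systems, *Pacific J. Math.* **32** (1970) 203.

[13] J. Smillie, Competitive and cooperative tridiagonal systems of differential equations, *SIAM J. Math. Anal.* **15** (1984) 530.

[14] *Independent random variables, individual eigenvalues and spacings in beta ensembles*, arXiv:2612.45702.

[15] F. Bornemann, On the numerical evaluation of distributions in random matrix theory: a review, *Markov Process. Related Fields* **16** (2010) 803.

[16] A. Pinkus, *Totally Positive Matrices*, Cambridge University Press, 2010.

[17] S. Karlin and Y. Rinott, Classes of orderings of measures and related correlation inequalities I, *J. Multivariate Anal.* **10** (1980) 467.

[18] S. Karlin and W. J. Studden, *Tchebycheff Systems*, Interscience, 1966.

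[19] D. A. Timushev, A. N. Tikhomirov and A. A. Kholopov, Rate of convergence to the semicircle law for the Gaussian orthogonal ensemble, *Theory Probab. Appl.* **52** (2008) 171.

[20] L. Erdős, H.-T. Yau and J. Yin, Rigidity of eigenvalues of generalized Wigner matrices, *Adv. Math.* **229** (2012) 1435.

[21] M. Ledoux and B. Rider, Small deviations for beta ensembles, *Electron. J. Probab.* **15** (2010) 1319.

[22] J. Ramírez, B. Rider and B. Virág, Beta ensembles, stochastic Airy spectrum, and a diffusion, *J. Amer. Math. Soc.* **24** (2011) 919.

[23] K. Purbhoo, Total nonnegativity and stable polynomials, arXiv:1611.07548.

[24] F. R. Harvey and H. B. Lawson, Gårding's theory of hyperbolic polynomials, *Comm. Pure Appl. Math.* **66** (2013) 1102.
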